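# Sharp lower bounds for the ε-perturbation and the discretization of a minimum-stress design problem for elastic sheets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of distributing a given volume of material over an elastic sheet so as to minimize the squared $L^2$-norm of the von Mises stress. Patriksson and Petersson proved, on a fixed finite element mesh, that optimal designs exist and that a lower design bound $\varepsilon$ may be sent to zero. Their estimates give an error $O(\varepsilon)$ in the optimal value. We determine how much of this survives mesh refinement, for a convex polygonal sheet without contact and under a single boundary load. We assume that the optimal plastic design is smooth and positive, that its stress is nonsingular, and that the corresponding elastic strain is incompatible. The continuum problem then has no solution, its perturbation error is of exact order $\sqrt\varepsilon$, and nearly optimal perturbed designs converge strongly to a design that is not optimal. On every quasi-uniform mesh of size $d$, the perturbed value exceeds the continuum infimum by at least $c\sqrt\varepsilon-Cd$. On a fine square grid whose triangles share their thickness in pairs, it does so by at least $c(\sqrt\varepsilon+d^{4/5})$. An explicit example shows that both exponents are sharp.

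## 1 Introduction

### 1.1 Motivation

Computations in topology optimization usually replace voids by very thin material. Patriksson and Petersson [PaP02] justified this *ε-perturbation* for three classes of discrete problems. The third, their problem $(\mathcal P_3)$, is the minimization of the $L^2$-norm of the von Mises stress in a finite element (FE) model of a variable thickness sheet. They prove that forces depend continuously on designs of bounded energy, and that states converge linearly along rays of designs. They also prove that optimal designs exist and that perturbed optimal designs converge to them [PaP02, Theorems 3.1, 3.3, 5.1 and 5.2]. As a remedy for checkerboards, they suggest giving neighboring pairs of triangles the same thickness.

In these results the mesh is fixed. In practice the mesh is refined as well, and one needs to know how small $\varepsilon$ must then be. For compliance the answer is simple: adding material never increases the objective, so the error is $O(\varepsilon)$ uniformly in the mesh. For the von Mises objective, a void can be useful because it lets parts of the sheet slide past each other, and thin material resists this sliding. We show that this changes the order of the error, and we find the correct order.

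### 1.2 Scope

We treat one deterministic load and no unilateral constraints, which is the simplest case of $(\mathcal P_3)$.

The finite-dimensional theory has been extended to general probability distributions [EPP03] and to stationary points [EvP05]. Mesh refinement for sheets of maximal stiffness is analyzed in [PeH98, Pet99]. Nonexistence of optimal coefficients goes back to Murat [Mur77], and objectives depending on local fields have been studied by homogenization [Gra01, AJM04]. We are not aware of an earlier mesh-independent rate for the ε-perturbation of the von Mises problem, or of a lower bound for its discretization error.

Several of our tools come from elsewhere.

- The plastic optimality conditions are those of Drucker and Shield [DrS57]. Our upper bounds use the argument of Prager and Synge [PrS47].
- The use of positivity and singular integrals to exclude concentrations is due to Allard [All86] and to De Philippis and Rindler [DPR16]. See [BaW25] for a quantitative form. We need a version that is linear in a weighted quadratic error and holds under discrete equilibrium.
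- We use Lipschitz truncation [AcF84, DKS13] and a standard lamination argument [FoM99]. Laminates with soft modes appear in [MiC95].
- Section 5.1 draws on the analysis of checkerboard pressures [JoP82] and on the slicing method for small jump sets [CCF16].

### 1.3 Preview

Let $J(\varepsilon,d)$ be the optimal value for the lower thickness bound $\varepsilon$ and mesh size $d$, where $d=0$ denotes the continuum. Let $J^p(\varepsilon,d)$ be the value for paired triangles on the unit square. The problem is normalized so that the plastic lower bound equals the available volume $V$.

For every load that is *regular* and *incompatible* in the sense of Section 2.2, and for small $\varepsilon$ and $d$, we prove
$$
\begin{aligned}
J(\varepsilon,d)-V&\ge c\sqrt\varepsilon-Cd &&\text{(Theorem 4.1)},\\
c\sqrt\varepsilon\le J(\varepsilon,0)-V&\le C\sqrt\varepsilon &&\text{(Theorem 4.2)},\\
J^p(\varepsilon,d)-V&\ge c(\sqrt\varepsilon+d^{4/5}) &&\text{(Theorem 5.1)}.
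\end{aligned}
$$
No upper bound is imposed on the thickness, and the first estimate allows checkerboards. In the continuum, existence and the two continuity properties of [PaP02], for forces and for optimal designs, all fail (Theorem 4.2 and Corollary 4.1).

For an explicit load, and square grids with $1/d$ divisible by 12, we also prove $J^p(0,d)-V\le Cd^{4/5}$ (Theorem 5.2). For the same load and grids, $J(\varepsilon,d)-J(0,d)$ is of exact order $\sqrt\varepsilon$ whenever $d\le\varepsilon^{3/4}$ (Corollary 5.1).

Section 2 sets up the model. Section 3 describes the designs that come close to the plastic bound. Sections 4 and 5 treat the ε-perturbation and the paired elements, and Section 6 lists what is left open.

## 2 The design optimization model

### 2.1 Equilibrium and admissible designs

Let $\Omega\subset\mathbb R^2$ be a convex polygon. We write $e(w)$ for the symmetric gradient, $a\odot b=(a\otimes b+b\otimes a)/2$, and $\|\cdot\|_p$ for the $L^p$-norm. Young's modulus is one and Poisson's ratio is $\nu\in(-1,1/2)$. On symmetric matrices, define
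$$
E^{-1}\sigma=(1+\nu)\sigma-\nu(\operatorname{tr}\sigma)\,\mathrm{Id},\qquad M\sigma=\tfrac32\sigma-\tfrac12(\operatorname{tr}\sigma)\,\mathrm{Id}.
$$
The von Mises stress is $|\sigma|_M=(\sigma:M\sigma)^{1/2}$.

A *mesh of size* $d\in(0,1]$ is a conforming triangulation whose triangles have diameter at most $2d$ and contain a disc of radius $\kappa d$, where $\kappa>0$ is fixed. Let $W_d$ be the space of continuous piecewise linear vector fields, and let $I$ be nodal interpolation. For $d=0$, let $W_0=H^1(\Omega;\mathbb R^2)$ and let $I$ be the identity.

A *thickness* is a bounded measurable function $h\ge0$, constant on each triangle if $d>0$. Given a load functional $\ell$, an *equilibrium displacement* is a field $u\in W_d$ such that
$$
\int_\Omega h\sigma:e(w)=\ell(w)\quad\text{for all }w\in W_d,\qquad \sigma=Ee(u). \tag{1}
$$
When $u$ exists, the force field $h\sigma$ is unique, and we put $J(h)=\int_\Omega h|\sigma|_M^2$. We call $h$ *admissible* if it has an equilibrium displacement and $\int h\le V$. The optimal value is
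$$
J(\varepsilon,d)=\inf\{J(h)\mid h\text{ is admissible},\ h\ge\varepsilon\}.
$$

Our loads are self-equilibrated. Once three displacement components are fixed to remove rigid motions, the problem with $\varepsilon=0<d$ is an instance of $(\mathcal P_3)$. On a mesh with equal element areas, $\varepsilon$ is the lower volume bound of [PaP02] divided by that area.

Multiplying $h$ by a constant divides $J(h)$ by that constant. The version of the perturbed problem in [PaP02], which allows the volume $\lambda V=V+\varepsilon|\Omega|$, therefore has the value $\lambda^{-1}J(\varepsilon/\lambda,d)$. The estimates of Section 1.3 hold for it as well.

On a fixed mesh, let $h$ be optimal for $\varepsilon=0$. By [PaP02, Theorems 3.2 and 3.3], replacing $h$ by $h+2\varepsilon$ changes the forces by $O(\varepsilon)$ and keeps the displacements bounded. After rescaling, this gives $J(\varepsilon,d)-J(0,d)=O(\varepsilon)$, with a constant that depends on the mesh.

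### 2.2 Regular loads

We call the load *regular* if there are fields $h^*>0$, $\sigma^*$ and $v$, smooth on a neighborhood of $\overline\Omega$, such that, with $N^*=h^*\sigma^*$,
$$
\operatorname{div}N^*=0,\qquad |\sigma^*|_M=1,\qquad M\sigma^*=e(v),\qquad \det\sigma^*\ne0, \tag{2}
$$
and the load is the boundary traction of $N^*$. We then take
$$
\ell(w)=\int_\Omega N^*:\nabla w,\qquad V=\int_\Omega h^*=\ell(v).
$$
Any other volume reduces to this one by scaling.

The first three conditions in (2) say that $h^*$ is an optimal plastic design. Indeed, if $h\sigma$ balances the load and $|\sigma|_M\le1$, then $V=\int h\sigma:M\sigma^*\le\int h$. We will often use the identity
$$
N^*:\nabla w=\operatorname{div}(N^*w). \tag{3}
$$

Put $e^*=E^{-1}\sigma^*$ and $\operatorname{inc}e=\partial_2^2e_{11}+\partial_1^2e_{22}-2\partial_1\partial_2e_{12}$. The operator $\operatorname{inc}$ annihilates symmetric gradients, and so
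$$
e^*=\tfrac{2(1+\nu)}3\,e(v)+\tfrac{1-2\nu}3(\operatorname{tr}\sigma^*)\,\mathrm{Id},\qquad \operatorname{inc}e^*=\tfrac{1-2\nu}3\,\Delta\operatorname{tr}\sigma^*.
$$
We call the load *incompatible* if $\Delta\operatorname{tr}\sigma^*\not\equiv0$ in $\Omega$.

**Unless stated otherwise, the load is regular and incompatible.** The positive constants $c$ and $C$, and the meaning of "small", depend only on $\Omega$, the load, $\nu$ and $\kappa$.

### 2.3 Example: A stretched and bent square

Let $\Omega=(0,1)^2$, and put
$$
\sigma_2=\sqrt{(4-x_2^2)/3},\qquad \sigma_1=(x_2+\sigma_2)/2,\qquad \sigma^*=\operatorname{diag}(\sigma_1,\sigma_2),\qquad h^*=1/\sigma_2 .
$$
Then $N^*=\operatorname{diag}(\sigma_1/\sigma_2,1)$ is positive definite and divergence free. Also $|\sigma^*|_M^2=(\sigma_1-\sigma_2/2)^2+3\sigma_2^2/4=1$, and $M\sigma^*=e(v)$ for
$$
v=\Big(\frac{x_1x_2}2,\ -\frac{x_1^2}4+\int_0^{x_2}\big(\sigma_2-\tfrac12\sigma_1\big)\Big).
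$$
Finally, $\Delta\operatorname{tr}\sigma^*=\frac32\sigma_2''<0$. The load is therefore regular and incompatible.

### 2.4 The excess over the plastic bound

For a thickness with an equilibrium displacement, define
$$
X(h)=\int_\Omega h|\sigma-\sigma^*|_M^2 .
$$

**Lemma 2.1** (The excess). *If $\int h\le2V$, then*
$$
\Big|J(h)-V-X(h)-\Big(V-\int h\Big)\Big|\le Cd\big(1+\sqrt{X(h)}\big).
$$
*In particular, $J(h)-V\ge\frac12X(h)-Cd$ for every admissible $h$.*

*Proof.* By (2), $X(h)=J(h)-2\int h\sigma:e(v)+\int h$. By (1),
$$
\int h\sigma:e(v)=V+\int(h\sigma-N^*):\nabla(v-Iv).
$$
Now use $|\nabla(v-Iv)|\le Cd$ and $\|h\sigma-N^*\|_1\le C(1+\sqrt{X(h)})$. ∎

The next lemma lets us prove upper bounds with separate trial forces and trial displacements.

**Lemma 2.2** (Trial states). *Assume $\varepsilon+d>0$. Let $h\ge2\varepsilon$ be a thickness and let $w\in W_d$. Let $N$ be a bounded symmetric field that vanishes where $h=0$ and satisfies $\int N:e(z)=\ell(z)$ for all $z\in W_d$. With the convention $0/0=0$, put*
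$$
\mathcal G=\int_\Omega\Big(\frac{|N-h\sigma^*|^2}h+h|e(w)-e^*|^2+|h-h^*|\Big).
$$
*If $\mathcal G\le V$, then a multiple $h'\ge\varepsilon$ of $h$ is admissible and satisfies $J(h')\le V+C(\mathcal G+d)$.*

*Proof.* An equilibrium displacement $u$ exists. For $\varepsilon>0$ this follows from Korn's inequality. For $d>0$ it follows because $\ell$ vanishes on the kernel of the stiffness matrix.

Testing with $u-w$ gives
$$
\int hEe(u-w):e(u-w)=\int\big(N-hEe(w)\big):e(u-w).
$$
By the Cauchy–Schwarz inequality, $\int h|e(u-w)|^2\le C\mathcal G$, and hence $X(h)\le C\mathcal G$. Since $|\int h-V|\le\mathcal G$, Lemma 2.1 gives $J(h)\le V+C(\mathcal G+d)$. Take $h'=Vh/(V+\mathcal G)$. ∎

If a regular load is not incompatible, then $e^*=e(w)$ for a smooth $w$. Take $N=N^*$, the displacement $Iw$, and the thickness $h^*$, sampled on the mesh. The two lemmas then give $|J(\varepsilon,d)-V|\le Cd$ for small $\varepsilon$ and $d$. Among regular loads, incompatibility is thus necessary for the lower bounds that follow.

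## 3 Designs close to the plastic bound

In this section $h$ is admissible, $u$ is an equilibrium displacement, and $\delta\in(0,1]$ satisfies
$$
X(h)+d\le\delta .
$$
We put $\rho=h/h^*$ and $g=h(\sigma-\sigma^*)$, both extended by zero outside $\Omega$.

### 3.1 The volume of the thick parts

**Lemma 3.1** (No concentration). *There is a constant $H$, independent of $h$, $d$ and $\delta$, such that*
$$
m:=\int_{\{h>H\}}h\le C\delta .
$$

*Proof.* We will choose a large constant $K\ge4$, and then $H$. Until they are chosen, $C$ is independent of both. If $d>0$, let $r=Kd$. We may assume $r\le1$, since otherwise $m\le V\le KV\delta$. If $d=0$, let $r\in(0,1]$ be arbitrary.

*Step 1: A representation of the mollified thickness.* Let $\psi_r$ be the standard radial mollifier of radius $r$, and put
$$
\rho_r=\psi_r*\rho,\qquad Y=(\rho_r-4)_+ .
$$
Let $\Gamma_r=\psi_r*(2\pi)^{-1}\log|\cdot|$. Then $\Delta\Gamma_r=\psi_r$ and $|\nabla^j\Gamma_r(x)|\le C(r+|x|)^{-j}$ for $j=1,2,3$.

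Fix a disc $B$ containing all points within distance 2 of $\Omega$. For $y\in B$, let $w(x)=N^*(x)^{-1}\nabla\Gamma_r(x-y)$. By (1) and (3),
$$
\int_\Omega(\rho-1)\,\psi_r(\cdot-y)=-\int_\Omega g:\nabla w+\int_\Omega(h\sigma-N^*):\nabla(w-Iw). \tag{4}
$$
Define
$$
k_r(x)=d\,(r+|x|)^{-3},\qquad k(x)=k_r(x)+|x|^{-1}1_{\{|x|\le\operatorname{diam}B\}} .
$$
Then $\|k_r\|_1\le\pi/K$, $\|k\|_1\le C$, and $|\nabla(w-Iw)(x)|\le Ck_r(x-y)$. Since $k_r\le8\,k_r*\psi_r$, we also have $k_r*\rho\le 8\,k_r*(4+Y)$.

Put $G=(N^*)^{-1}g$, and let $\mathcal TG(y)=-\int G(x):\nabla^2\Gamma_r(x-y)\,dx$. Since $|h\sigma-N^*|\le|g|+C(\rho+1)$, equation (4) gives, for $K$ large,
$$
|\rho_r-\mathcal TG|\le2+Ck*|g|+Ck_r*Y\qquad\text{on }B. \tag{5}
$$

*Step 2: A decomposition.* Write $g=g'+g''$, where $g''=g\,1_{\{h>H\}}$, and split $G=G'+G''$ in the same way. Then
$$
\|g'\|_2^2\le CH\delta,\qquad \mu:=\|g''\|_1\le C\sqrt{\delta m}. \tag{6}
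$$
The kernel of $\mathcal T$ has a bounded Fourier transform and a gradient bounded by $C|x|^{-3}$, uniformly in $r$. Apply the Calderón–Zygmund decomposition at height one to $G''$ [Ste70, Chapter II]. It gives $G''=G_0+b$ and a set $U$, the union of the enlarged cubes, such that
$$
\|G_0\|_2^2+\|b\|_1+|U|+\int_{\mathbb R^2\setminus U}|\mathcal Tb|\le C\mu .
$$
Put $f_1=Ck*|g''|+Ck_r*Y$ and $f_2=|\mathcal T(G'+G_0)|+Ck*|g'|$. Then (5) becomes
$$
|\rho_r-\mathcal Tb|\le2+f_1+f_2\quad\text{on }B, \tag{7}
$$
where
$$
\|f_1\|_1+\|f_2\|_2^2\le CR,\qquad R:=H\delta+\mu+K^{-1}\|Y\|_1 .
$$

*Step 3: Positivity.* Since $\rho_r\ge0$, (7) gives $(\mathcal Tb)_-\le3+f_1+f_2^2$ on $B$. We use this on $U$, and the decomposition estimate outside $U$, to obtain $\int_B(\mathcal Tb)_-\le CR$.

Fix $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ within distance 1 of $\Omega$. The function $\nabla^2\Gamma_r*\chi$ is bounded uniformly in $r$, so $|\int\chi\,\mathcal Tb|\le C\mu$. It follows that $\int\chi\,(\mathcal Tb)_+\le CR$.

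By (7), $Y\le\chi\,(\mathcal Tb)_++f_1+f_2^2$, and hence $\|Y\|_1\le CR$. Fix $K$ so large that the last term of $R$ can be absorbed. Then
$$
\|Y\|_1\le C(H\delta+\mu).
$$

*Step 4: Removing the mollifier.* If $d>0$, then $h$ is constant on triangles, so $\rho\le C_K\rho_r$ on $\Omega$ for a constant $C_K\ge1$. Take $H=8C_K\max h^*$. Where $h>H$ we have $\rho_r>8$, and therefore $h\le HY$. If $d=0$, let $r\to0$ and use $h\le H(\rho-4)_+$ on $\{h>H\}$.

In both cases (6) gives $m\le C(\delta+\sqrt{\delta m})$, which proves the lemma. ∎

### 3.2 Testing the thickness against displacements

A checkerboard design need not be close to $h^*$ in any strong norm. It does, however, act almost like $h^*$ on FE fields. Put $\tilde h=\min(h,H)$ and $\tilde\rho=\tilde h/h^*$.

**Lemma 3.2** (Weak closeness to the plastic design). *For every matrix field $\Psi$ that is smooth on $\overline\Omega$, and every $w\in W_d$,*
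$$
\Big|\int_\Omega(\tilde\rho-1)\operatorname{div}(\Psi w)\Big|\le C_\Psi\sqrt\delta\,\|w\|_{H^1}.
$$

*Proof.* Let $F(w)=\int(\tilde h-h^*)\sigma^*:\nabla w$. Clearly $|F(w)|\le C\|\nabla w\|_1$ for all $w\in H^1$. For Lipschitz $w\in W_d$, equation (1) gives
$$
F(w)=-\int\big(g+(h-\tilde h)\sigma^*\big):\nabla w .
$$
By (6) and Lemma 3.1, therefore,
$$
|F(w)|\le C\sqrt\delta\,\|\nabla w\|_2+C\delta\,\|\nabla w\|_\infty . \tag{8}
$$

We remove the last term by truncation. Let $w\in W_d$ and $\lambda>0$. Extend $w$ to the plane with a comparable $L^2$-norm of the gradient, and let $Z$ be the set where the maximal function of $|\nabla w|$ exceeds $\lambda$. Then $|Z|\le C\lambda^{-2}\|\nabla w\|_2^2$, and $w$ is $C\lambda$-Lipschitz outside $Z$ [AcF84]. If $d=0$, let $w^\lambda$ be a Lipschitz extension of this restriction.

If $d>0$, then $|\nabla w|\le C\lambda$ on every triangle not contained in $Z$. Distinct nodes are at least $cd$ apart, so $w$ is $C\lambda$-Lipschitz on the set of vertices of these triangles. Extend from that set and interpolate to obtain $w^\lambda$.

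In both cases $w^\lambda\in W_d$, $\|\nabla w^\lambda\|_\infty\le C\lambda$, and $\nabla w^\lambda=\nabla w$ almost everywhere outside $Z$. Consequently,
$$
\|\nabla w^\lambda\|_2\le C\|\nabla w\|_2,\qquad \|\nabla(w-w^\lambda)\|_1\le C\lambda^{-1}\|\nabla w\|_2^2 .
$$
For nonconstant $w$, apply (8) to $w^\lambda$ with $\lambda=\|\nabla w\|_2/\sqrt\delta$. This shows that $|F(w)|\le C\sqrt\delta\,\|\nabla w\|_2$ on $W_d$.

Finally, let $z=(N^*)^{-1}\Psi w$. By (3), the integral in the lemma is $F(z)$. On each triangle $|\nabla^2z|\le C_\Psi(|w|+|\nabla w|)$, so $\|\nabla(z-Iz)\|_2\le C_\Psi d\,\|w\|_{H^1}$. Write $F(z)=F(Iz)+F(z-Iz)$ and use $d\le\sqrt\delta$. ∎

### 3.3 The size of the strains

**Theorem 3.1** (Good designs have large strains). *Under the assumptions of this section,*
$$
1\le C\sqrt\delta\,\big(1+\|e(u)\|_2\big).
$$

*Proof.* By incompatibility, there is a fixed $\varphi\in C_c^\infty(\Omega)$ with $\int\varphi\operatorname{inc}e^*=1$. The symmetric field $\tau=\operatorname{cof}\nabla^2\varphi$ has compact support, and it satisfies $\operatorname{div}\tau=0$ and $\int\tau:e^*=1$. The function $\tau:e(u)=\operatorname{div}(\tau u)$ has integral zero. Hence
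$$
1=\int(\tilde\rho-1)\operatorname{div}(\tau u)-\int(\tilde\rho-1)\,\tau:e^*-\int\tilde\rho\,\tau:(e(u)-e^*).
$$
We may subtract a rigid motion from $u$. By Lemma 3.2 and Korn's inequality, the first term is then at most $C\sqrt\delta\,\|e(u)\|_2$.

The fixed function $\tau:e^*$ is the divergence of a smooth field. Lemma 3.2, with $w$ constant, therefore bounds the second term by $C\sqrt\delta$. The third is bounded by $C\int h|\sigma-\sigma^*|\le C\sqrt\delta$. ∎

## 4 ε-perturbation

### 4.1 A lower bound on every mesh

**Theorem 4.1** (Mesh-independent lower bound). *Let $0\le\varepsilon\le1$ and $0\le d\le1$. Every admissible $h\ge\varepsilon$ satisfies $X(h)+d>0$ and $X(h)+d\ge c\sqrt\varepsilon$. Consequently,*
$$
J(\varepsilon,d)\ge V+c\sqrt\varepsilon-Cd .
$$

*Proof.* If $X(h)+d$ were zero, Theorem 3.1 would apply with arbitrarily small $\delta$, which is impossible. Put $\delta=X(h)+d$. We may assume $\delta\le1$ and $\varepsilon>0$.

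Since $h\ge\varepsilon$, we have $\varepsilon\|e(u)-e^*\|_2^2\le C\delta$. Theorem 3.1 then gives
$$
1\le C\sqrt\delta+C\delta/\sqrt\varepsilon ,
$$
so $\delta\ge c\sqrt\varepsilon$. The last claim follows from Lemma 2.1. ∎

### 4.2 A matching upper bound in the continuum

Let $\mathcal A$ be the set of pairs $(N^*+\operatorname{cof}\nabla^2\varphi,\ e(w))$, where $\varphi\in C_c^\infty(\Omega)$ and $w$ is smooth on $\overline\Omega$. Let
$$
\Lambda=\{(\alpha\,\omega^\perp\otimes\omega^\perp,\ a\odot\omega)\mid \alpha\in\mathbb R,\ a\in\mathbb R^2,\ |\omega|=1\}.
$$
For a function $\Phi(x,\zeta)$ of a point $x\in\overline\Omega$ and a pair $\zeta$ of symmetric matrices, define
$$
\mathcal R\Phi(x,\zeta)=\inf_{\lambda\in\Lambda,\ 0<\theta<1}\big\{\theta\,\Phi(x,\zeta+(1-\theta)\lambda)+(1-\theta)\,\Phi(x,\zeta-\theta\lambda)\big\}.
$$
The following fact is standard, cf. [FoM99]. We include the proof.

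**Lemma 4.1** (Lamination). *If $\Phi$ is finite, nonnegative and upper semicontinuous, then so is $\mathcal R\Phi$, and*
$$
\inf_{\zeta\in\mathcal A}\int_\Omega\Phi(x,\zeta(x))\,dx=\inf_{\zeta\in\mathcal A}\int_\Omega\mathcal R\Phi(x,\zeta(x))\,dx .
$$

*Proof.* The first assertion and the inequality $\mathcal R\Phi\le\Phi$ are immediate. Fix $\zeta\in\mathcal A$ and $\beta>0$. Let $x_0$ be a Lebesgue point of $\mathcal R\Phi(\cdot,\zeta(\cdot))$, and choose $\theta$ and $\lambda=(\alpha\,\omega^\perp\otimes\omega^\perp,a\odot\omega)$ within $\beta$ of the infimum at $x_0$.

Take a smooth periodic function $f$ with mean zero and $|f|\le1$. Let it equal $1-\theta$ and $-\theta$ on fractions of the period close to $\theta$ and $1-\theta$, respectively. Let $F_1,F_2$ be periodic with $F_1'=f$ and $F_2'=F_1$. Let $\chi$ be a cutoff function on the unit disc that equals one on most of it. The fields
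$$
\varphi=\alpha j^{-2}\chi\,F_2(j\omega\cdot x),\qquad w=j^{-1}\chi\,F_1(j\omega\cdot x)\,a
$$
satisfy $(\operatorname{cof}\nabla^2\varphi,e(w))=\chi f(j\omega\cdot x)\lambda+O(1/j)$ uniformly.

Fix $j$ large, rescale this pair to a small disc about $x_0$, and add it to $\zeta$. By upper semicontinuity, on every sufficiently small such disc the new mean of $\Phi$ is at most the old mean of $\mathcal R\Phi$ plus $2\beta$.

By Vitali's theorem, finitely many disjoint discs of this kind cover $\Omega$ up to measure $\beta$. On the remainder, $\Phi(x,\zeta(x))$ is bounded independently of $\beta$. Let $\beta\to0$. ∎

**Theorem 4.2** (The square-root law). *For small $\varepsilon>0$,*
$$
c\sqrt\varepsilon\le J(\varepsilon,0)-V\le C\sqrt\varepsilon .
$$
*Moreover, $J(0,0)=V$, and this infimum is not attained.*

*Proof.* Theorem 4.1 gives the lower bound. With Lemma 2.1, it also gives $J(h)>V$ for every admissible $h$. It remains to prove the upper bound. Let
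$$
\Phi(x,N,e)=\min_{t\in\{2\varepsilon,\,h^*(x)\}}\Big\{\frac{|N-t\sigma^*(x)|^2}t+t|e-e^*(x)|^2+|t-h^*(x)|\Big\}.
$$
Choose a smooth $z$ with $\operatorname{div}z=N^*:e^*$, and put $\eta=e((N^*)^{-1}z)-e^*$. Then $(N^*,e^*+\eta)\in\mathcal A$, and $N^*:\eta=0$ by (3). By Lemmas 2.2 and 4.1, it suffices to show that
$$
\mathcal R^3\Phi(x,N^*,e^*+\eta)\le C\sqrt\varepsilon\qquad\text{for all }x. \tag{9}
$$
Fix $x$. All constants below are uniform in $x$.

*First splitting.* Let $\omega$ be a unit eigenvector of $N^*$. For a large constant $T$, both matrices $\eta'=\eta\pm T\,\omega^\perp\odot\omega$ satisfy $N^*:\eta'=0$ and $\det\eta'\le-1$. It suffices to bound $\mathcal R^2\Phi(x,N^*,e^*+\eta')$ for each of them.

Since $\det\eta'\le-1$, we can write $\eta'=s\odot n$ with $|n|=1$, $|s|\le C$ and $|s\cdot n^\perp|\ge2$. The traction $q=N^*n$ satisfies $q\cdot s=0$ and $|q|\ge c$, so $|q\cdot n|\ge c$. The uniaxial force $N_1=q\otimes q/(q\cdot n)$ is therefore bounded, and $(N_1-N^*)n=0$.

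*Second splitting.* Let $0<\theta\le1/2$. The pair $(N^*,e^*+\eta')$ is the average, with weights $1-\theta$ and $\theta$, of
$$
\Big(N^*-\frac\theta{1-\theta}(N_1-N^*),\ e^*\Big)\qquad\text{and}\qquad\big(N_1,\ e^*+\eta'/\theta\big).
$$
Their difference lies in $\Lambda$, with $\omega=n$. At the first pair, $\Phi\le C\theta^2$.

*Third splitting.* The second pair is the midpoint of $(2N_1,e^*)$ and $(0,e^*+2\eta'/\theta)$. Their difference lies in $\Lambda$, with $\omega=s/|s|$. At the former, $t=h^*$ gives $\Phi\le C$. At the latter, $t=2\varepsilon$ gives $\Phi\le C(1+\varepsilon/\theta^2)$.

The left side of (9) is thus at most $C(\theta+\varepsilon/\theta)$. Take $\theta=\sqrt\varepsilon$. ∎

Mechanically, a fraction $\theta$ of the sheet consists of layers of short struts. The struts transmit the traction and allow slip, and the thin material between them contributes the term $\varepsilon/\theta$.

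### 4.3 Convergence to a design that is not optimal

**Corollary 4.1** (Failure of continuity). *Let $d=0$. For small $\varepsilon>0$, let $h_\varepsilon\ge\varepsilon$ be admissible with $J(h_\varepsilon)\le J(\varepsilon,0)+\sqrt\varepsilon$. Then its equilibrium state satisfies*
$$
\|h_\varepsilon-h^*\|_1+\|h_\varepsilon\sigma_\varepsilon-N^*\|_1\le C\varepsilon^{1/4},\qquad c\,\varepsilon^{-1/4}\le\|e(u_\varepsilon)\|_2\le C\varepsilon^{-1/4}.
$$
*The limit $h^*$ is not optimal, and $N^*$ is not its equilibrium force field.*

*Proof.* Section 3 applies with $\delta=C\sqrt\varepsilon$. The Newtonian potential provides a field $w$ with $\operatorname{div}w=\tilde\rho-1$ in $\Omega$ and $\|w\|_{H^1}\le C\|\tilde\rho-1\|_2$. Lemma 3.2 then gives $\|\tilde\rho-1\|_2\le C\sqrt\delta$. Together with Lemma 3.1 and $\|g\|_1\le C\sqrt\delta$, this proves the first estimate.

The second follows from Theorem 3.1 and $\varepsilon\|e(u_\varepsilon)-e^*\|_2^2\le C\delta$. The last two claims hold because $X(h^*)>0$ by Theorem 4.1. ∎

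The elastic energies of these designs are bounded. Hence Theorems 3.1, 5.1 and 5.2 of [PaP02] do not extend to the continuum with $L^1$-convergence of designs.

## 5 Paired finite elements

Let $\Omega=(0,1)^2$ be divided into $n^2$ squares of side $d=1/n$, each cut along a diagonal. A thickness is *paired* if it is constant on each square. We write $J^p(\varepsilon,d)$ for the optimal value over paired thicknesses, so that $J(\varepsilon,d)\le J^p(\varepsilon,d)$.

### 5.1 A lower bound for the discretization error

**Theorem 5.1** (Lower bound for paired elements). *For $0\le\varepsilon\le1$ and small $d>0$,*
$$
J^p(\varepsilon,d)\ge V+c\big(\sqrt\varepsilon+d^{4/5}\big).
$$

*Proof.* Let $h\ge\varepsilon$ be paired and admissible, and put $\delta=X(h)+d$. By Lemma 2.1 and Theorem 4.1, it suffices to prove $\delta\ge cd^{4/5}$. We may assume that $\delta$ is small.

Let $D_i$ and $A_i$ be the centered difference quotient and the average formed from the two points at distance $d/2$ in direction $i$. These operators commute. They map between functions on nodes, edge midpoints and centers of squares.

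*Step 1: Near most nodes, all squares of one color are thick.* On each square, let $p$ be the value of $\tilde\rho-1$ at its center. Put $p=0$ outside $\Omega$. Lemma 3.2 and Poincaré's inequality give
$$
\Big|\int_\Omega p\operatorname{div}w\Big|\le C\sqrt\delta\,\|\nabla w\|_2,\qquad w\in W_d.
$$
The mean of $\operatorname{div}w$ over a square is $A_2D_1w_1+A_1D_2w_2$. Thus, for every square summable $w$ on $d\mathbb Z^2$,
$$
\Big|\sum p\,(A_2D_1w_1+A_1D_2w_2)\Big|\le Cn\sqrt\delta\,\Big(\sum|D_1w|^2+\sum|D_2w|^2\Big)^{1/2}.
$$
Write $s_i=\sin(\xi_i/2)$ and $c_i=\cos(\xi_i/2)$. Taking the supremum over $w$ and using Plancherel's identity, we obtain
$$
\int_{[-\pi,\pi]^2}\Theta\,|\hat p|^2\,d\xi\le C\delta n^2,\qquad \Theta=\frac{s_1^2c_2^2+c_1^2s_2^2}{s_1^2+s_2^2}.
$$

At a node $y$, label the four adjacent squares by compass directions, and put
$$
q(y)=|A_1A_2p(y)|+|p_{NE}-p_{SW}|+|p_{NW}-p_{SE}|.
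$$
The three expressions have squared symbols $c_1^2c_2^2\le\Theta$ and $4(s_1c_2\pm c_1s_2)^2\le16\Theta$. Hence $\sum q^2\le C\delta n^2$.

From now on, consider only nodes at distance at least $2d$ from $\partial\Omega$. Call $y$ *good* if $q\le1/10$ at $y$ and at its eight neighbors. At most $C\delta n^2$ nodes are not good.

Color the squares like a chessboard, and let $Q_y$ be the $4\times4$ block centered at $y$. If $y$ is good, one of the four central squares has $1+p\ge9/10$. Every square of the same color in $Q_y$ is at most two diagonal steps away from it. On all these squares $1+p\ge7/10$, and so $h\ge c$.

*Step 2: Averaged strains are controlled at good nodes.* Define
$$
a=D_1u_1-e_{11}^*,\qquad b=D_2u_2-e_{22}^*,\qquad \gamma=A_1D_2u_1+A_2D_1u_2-2e_{12}^* .
$$
These are the errors in the edge strains and in the mean shear of a square. At interior nodes, the terms containing $u$ cancel in the combination
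$$
A_1D_2^2a+A_2D_1^2b-D_1D_2\gamma=-\operatorname{inc}e^*+O(d). \tag{10}
$$
Put
$$
r(y)^2=d^2+d^{-2}\int_{Q_y}h|\sigma-\sigma^*|_M^2,\qquad\text{so that}\qquad \sum_y r(y)^2\le C\delta n^2 .
$$

Let $y$ be good. Each of the twelve edges of the four central squares belongs to a square of the thick color in $Q_y$. On these edges, therefore, $|a|,|b|\le Cr(y)$. Likewise, $|\gamma|\le Cr(y)$ on two diagonally opposite central squares.

Multiplying (10) by $d^2$ gives $|\gamma_{NE}+\gamma_{SW}-\gamma_{NW}-\gamma_{SE}|\le Cr(y)$. This controls the sum of $\gamma$ over the other two squares. The nodal functions $\bar a=A_1a$, $\bar b=A_2b$ and $\bar\gamma=A_1A_2\gamma$ thus satisfy
$$
|\bar a|+|\bar b|+|\bar\gamma|\le Cr\qquad\text{at good nodes}. \tag{11}
$$

*Step 3: Testing with pyramids.* Fix a disc of radius $4r_0$, compactly contained in $\Omega$, on which $|\operatorname{inc}e^*|\ge c$. Let $z$ range over the centers of squares in the concentric disc of radius $r_0$. There are at least $cn^2$ of them. For an integer $j\ge1$ with $jd\le r_0$, let
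$$
P(x)=(jd-|x-z|_\infty)_+ .
$$
Apply $A_1A_2$ to (10), multiply by $P$, and sum over the centers of squares. Since $\sum P\ge cj^3d$ and $d$ is small, summation by parts gives
$$
cj^3d\le\Big|\sum_y\big(\bar a\,A_1A_2D_2^2P+\bar b\,A_1A_2D_1^2P-\bar\gamma\,D_1D_2P\big)\Big|.
$$

Let $\Sigma(z)$ be the set of nodes within distance $2d$ of the sides or diagonals of the support of $P$. It has at most $Cj$ elements. The three differences of $P$ vanish outside $\Sigma(z)$ and are bounded by $C/d$ on it. If every node of $\Sigma(z)$ is good, then (11) and the Cauchy–Schwarz inequality yield
$$
j^5d^4\le C\sum_{y\in\Sigma(z)}r(y)^2 . \tag{12}
$$

Each node belongs to $\Sigma(z)$ for at most $Cj$ choices of $z$. Hence (12) holds for all but $Cj\delta n^2$ choices. Take $j=\lfloor c_0/\delta\rfloor$, where $c_0\le r_0$ is so small that (12) holds for at least half of them. This is permitted, because $\delta$ is small and $d\le\delta$.

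Summing (12) over these $z$ gives $n^2j^5d^4\le Cj\delta n^2$. Thus $(d/\delta)^4\le C\delta$, as required. ∎

### 5.2 Example: The square revisited

We now take the load of Section 2.3 and let $n$ be divisible by 12. We will divide the sheet into horizontal strips, separated by linkages that transmit only a uniform normal traction. The linkages use the fact that, in the FE model, two squares meeting at a single node form an exact hinge.

A *layer* consists of nine rows of squares. Use local coordinates in units of $d$, and write $[i,k]$ for the square with lower left corner $(i,k)$. The layer occupies the rows $-4\le k\le4$. Its *solid* squares form the following bodies.

- **Links:** the squares $[i,0]$ with $i\equiv3\pmod6$.
- **Upper levers:** for $i\equiv6\pmod{12}$, the squares $[i-4,2],\dots,[i+2,2]$, together with $[i-4,1]$, $[i+2,1]$ and $[i-1,3]$.
- **Lower levers:** for $i\equiv0\pmod{12}$ with $0<i<n$, the same list with $k$ replaced by $-k$.
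- **Upper comb:** the adjacent row $k=5$, the square $[i,4]$ for each upper lever $i$, and rows $1,\dots,4$ of columns $0$ and $n-1$.
- **Lower comb:** the adjacent row $k=-5$, the square $[i,-4]$ for each lower lever $i$, and rows $-4,\dots,-1$ of columns $0$, $2$, $n-4$ and $n-1$.

```
  5   ########################
  4   #.....#...........#....#
  3   #....o...........o.....#
  2   #.ooooooo.....ooooooo..#
  1   #.o.....o.....o.....o..#
  0   ...x.....x.....x.....x..
 -1   #.#.....o.....o.....#..#
 -2   #.#.....ooooooo.....#..#
 -3   #.#........o........#..#
 -4   #.#.........#.......#..#
 -5   ########################
```

Figure 1: A layer for $n=24$, with combs (#), levers (o) and links (x).

Distinct bodies meet only at the following hinges. An upper lever meets its comb at the pivot $(i,4)$, and two links at $(i\pm3,1)$. A lower lever meets its comb at the pivot $(i,-3)$, and two links at $(i\pm3,0)$. The first and last links meet the lower comb at $(3,0)$ and $(n-3,0)$. The two right-hand nodes of a link belong to no other body.

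**Lemma 5.1** (A layer carries the load). *Let $S$ be a layer, and let $S'$ be the union of its bodies. There is a symmetric field $N'$ on $S'$, with $|N'|\le C$, such that*
$$
\int_{S'}N':e(w)=\int_SN^*:\nabla w\qquad\text{for all }w\in W_d .
$$

*Proof.* By the Hahn–Banach theorem, it suffices to bound the right side by $C\mathcal E$, where $\mathcal E=\int_{S'}|e(w)|$. Recall that $N^*$ is diagonal, that it depends only on $x_2$, and that $N_{22}^*=1$.

If $U$ is an edge-connected union of at most 20 squares, there is an infinitesimal rigid motion $R_U$ with
$$
|w-R_U|\le Cd^{-1}\int_U|e(w)|\quad\text{on }U. \tag{13}
$$
This follows from finite dimensionality and scaling. Below, each square is used in a bounded number of sets $U$.

*The term $\int_S\partial_2w_2$.* This is the integral of $w_2$ along the top of $S$ minus its integral along the bottom. The second component of a rigid motion is affine in $x_1$ and independent of $x_2$. Apply (13) in turn to a piece of the upper comb, to the upper lever $i$, and to its two links. Up to errors $C\int_U|e(w)|$, the following quantities are then equal:

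1. the integral of $w_2$ along the top, between the abscissas $i-6$ and $i+6$;
2. $12d\,w_2(i,4)$;
3. $6d\,[w_2(i-3,1)+w_2(i+3,1)]$;
4. $6d\,[w_2(i-3,0)+w_2(i+3,0)]$.

The whole top integral therefore equals $6d\sum_{i\equiv3\,(6)}w_2(i,0)+O(\mathcal E)$. The bottom integral has the same expression. To see this, use the lower levers, and treat the two end segments of length $6d$ through columns $2$ and $n-4$. Hence $|\int_S\partial_2w_2|\le C\mathcal E$.

*The term $\int_SN_{11}^*\partial_1w_1$.* It suffices to show that, at each nodal height in $S$, the values of $w_1$ on the left and right sides of $\Omega$ differ by at most $C\mathcal E/d$.

These two nodes lie in the same comb. Join them by a chain of sets $U$ in that comb, with consecutive sets sharing a square. By (13), the rigid motions of consecutive sets $U,U'$ differ by at most $Cd^{-1}\int_{U\cup U'}|e(w)|$ within distance $10d$ of the common square. Their first components do not depend on $x_1$. Summing along the chain gives the required bound. ∎

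**Theorem 5.2** (Upper bounds for paired elements). *For the load of Section 2.3, for $1/d$ divisible by 12, and for small $\varepsilon\ge0$ and $d>0$,*
$$
J^p(\varepsilon,d)\le V+C\big(\sqrt\varepsilon+d^{2/3}\big),\qquad J^p(0,d)\le V+Cd^{4/5}.
$$

*Proof.* Let $10d\le L\le1/10$ and $\theta=d/L$. Insert layers so that the rest of $\Omega$ consists of horizontal strips with heights between $L$ and $4L$, including one at the top and one at the bottom. The layers and their adjacent rows have total area at most $C\theta$.

On the strips and on the solid squares, let $h$ be the value of $h^*$ at the center of the square. Elsewhere let $h=2\varepsilon$. Let $N$ be the sum of the restriction of $N^*$ to the strips and the fields $N'$ of Lemma 5.1. Then $N$ satisfies the hypotheses of Lemma 2.2, and for every $w\in W_d$,
$$
\mathcal G\le C\theta+\int_\Omega h|e(w)-e^*|^2 . \tag{14}
$$
Write $e^*=\operatorname{diag}(\alpha(x_2),\beta(x_2))$, and let $\hat\beta$ be a primitive of $\beta$. Number the strips upward, and choose a height $t_j$ in strip $j$.

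*The first bound.* At the nodes of strip $j$, use the field
$$
w^j=\big(\alpha(t_j)x_1,\ \hat\beta(x_2)\big).
$$
The strain error in the strip is $O(L)$. In the layer between strips $j$ and $j+1$, use $w^j$ at local heights $\le0$ and $w^{j+1}$ at local heights $\ge1$.

At each link, let $s=O(L)$ be the value of $w_1^{j+1}-w_1^j$ on its left edge. Subtract $s$ from the vertical displacement of its two right-hand nodes. The slip $s$ then becomes a rigid rotation of the link.

The strain is now $O(1)$ on the solid squares of the layer and $O(L/d)$ on its other squares. By (14),
$$
\mathcal G\le C(\theta+L^2+\varepsilon/\theta).
$$
Choose $\theta=\sqrt\varepsilon+d^{2/3}$, so that $L^2\le d^{2/3}$, and apply Lemma 2.2.

*The second bound.* Now $\varepsilon=0$. Let $\alpha_j$ be the tangent line of $\alpha$ at $t_j$. At the nodes of strip $j$ and of its combs, use
$$
w^j=\big(x_1\alpha_j(x_2),\ \hat\beta(x_2)-\tfrac12\alpha'(t_j)x_1^2+b_j\big),
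$$
with constants $b_j$ to be chosen. The strain of $w^j$ is $\operatorname{diag}(\alpha_j,\beta)$, so after interpolation the strain error is $O(L^2+d)$.

We claim that all levers and links can be moved rigidly. Give each lever the displacement of its pivot, leaving its rotation free. A link can follow rigidly precisely when its two hinges have the same vertical displacement.

A layer has $n/6$ links and $n/6-1$ levers, which alternate along a chain. Choosing the rotations from left to right satisfies the conditions at all links but the last.

Consider the sum, over all links, of the vertical displacement of the upper hinge minus that of the lower hinge. Each pivot is horizontally midway between the two link hinges of its lever, so this sum is independent of the rotations. It is affine in $b_{j+1}-b_j$, with slope $n/6$. Choose $b_{j+1}$ to make it zero. The condition at the last link then holds too, which proves the claim.

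Nodes that belong to no strip or body may be displaced arbitrarily. By (14), $\mathcal G\le C(d/L+L^4)$. Choose $L=d^{1/5}$ and apply Lemma 2.2. ∎

**Corollary 5.1** (Both exponents are sharp). *For the load of Section 2.3, for $1/d$ divisible by 12, and for small $d$,*
$$
cd^{4/5}\le J^p(0,d)-V\le Cd^{4/5}.
$$
*If in addition $\varepsilon$ is small and $d\le\varepsilon^{3/4}$, then*
$$
c\sqrt\varepsilon\le J(\varepsilon,d)-J(0,d)\le C\sqrt\varepsilon ,
$$
*and the same holds with $J^p$ in place of $J$.*

*Proof.* The first claim combines Theorems 5.1 and 5.2. For the second, use Theorems 4.1 and 5.2 and the inequality $J\le J^p$. When $d\le\varepsilon^{3/4}$, both $J(\varepsilon,d)-V$ and $J^p(\varepsilon,d)-V$ lie between $c\sqrt\varepsilon$ and $C\sqrt\varepsilon$. Both $J(0,d)-V$ and $J^p(0,d)-V$ are $O(d^{4/5})=O(\varepsilon^{3/5})$. ∎

## 6 Concluding remarks and further research

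The linear rate that [PaP02] provides on a fixed mesh cannot be made uniform in the mesh. Even for one load case with analytic data and no contact, no mesh-independent bound of order $o(\sqrt\varepsilon)$ holds for the von Mises problem. For regular incompatible loads, approaching the continuum infimum to within $\delta$ requires $\varepsilon=O(\delta^2)$ on fine meshes. With paired elements it also requires $d=O(\delta^{5/4})$.

Pairing the triangles does not prevent designs from exploiting the discretization. The designs of Section 5.2 attain the best possible order by means of one-node hinges.

Three questions remain open.

1. For paired elements with $\varepsilon>0$ and $d$ much larger than $\varepsilon^{3/4}$, our upper and lower bounds do not match.
2. For unpaired elements in the example, we prove only $-Cd\le J(0,d)-V\le Cd^{4/5}$.
3. With several load cases, a layer must transmit several tractions at once. We do not know whether the order $\sqrt\varepsilon$ can then be attained.
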